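# Polyhedral Decomposition in O(n log n log m log log m) Pivots

Claude

*Autonomous unpublished manuscript*

Akgül showed that a given point of a polyhedron, described by $m$ explicit inequalities in $n$ variables, can be decomposed into extreme points and extreme rays in $n(2n+1)$ simplex pivots. We give a deterministic algorithm that finds an exact decomposition in $O(n\log n\log m\log\log m)$ pivots on auxiliary tableaux with $O(m+n)$ rows and $O(n)$ columns. This count is nearly linear when $m$ is polynomial in $n$. The total work is $O((m+n)n^2\log m\log\log m)$ arithmetic operations. The polyhedron may be degenerate, unbounded, or without vertices.

Let $P=\{x\in\mathbb R^n: Ax\le b\}$, where $A$ has $m$ rows. Put $L=\ker A$ and $P^+=P\cap L^\perp$, so that $P^+=P$ when $P$ has a vertex. By the decomposition theorem, every $\bar x\in P$ has a representation

$$\bar x=v+\sum_{i=1}^{p}\alpha_ix^i+\sum_{j=1}^{s}\beta_jq^j,\qquad \sum\alpha_i=1,\quad \alpha\ge0,\quad\beta\ge0, \tag{1}$$

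in which $v\in L$, the $x^i$ are vertices of $P^+$, and the $q^j$ are extreme rays of $P^+$.

The standard way to compute (1) is due to Grötschel, Lovász, and Schrijver [6,7]. One finds a vertex of the smallest face containing the point, moves the point away from that vertex until it reaches a smaller face, and repeats. Akgül [1] found each vertex with $n$ pivots and obtained the bound $n(2n+1)$. Dadush, Koh, Natura, Olver, and Végh [3, Appendix A] recently gave a strongly polynomial version for systems in standard form, again with a separate basis computation for each vertex. We know of no earlier subquadratic bound on the number of pivots. For $m\ge n$, even charging each vertex only one fast Gaussian elimination gives $O(mn^\omega)$ operations, where $\omega$ is a feasible exponent for matrix multiplication.

We prove the following result. Logarithms inside $O(\cdot)$ are taken to be at least 1.

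**THEOREM:** Given $A$, $b$, and $\bar x\in P$, a deterministic algorithm finds a representation (1) with $p+s\le n+1-\dim L$ in

$$O(n\log n\,\log m\,\log\log m)$$

pivots on tableaux with $O(m+n)$ rows and $O(n)$ columns. Including all work outside the pivots, it performs

$$O\big((m+n)n^2\log m\,\log\log m\big)$$

additions, subtractions, multiplications, divisions, and comparisons. For rational input, all numbers that occur have polynomial encoding length.

For $m\ge n$, the whole decomposition thus costs $O(\log m\log\log m)$ times the $O(mn^2)$ operations used in [1] to find one vertex. When $m\ge n$ is polynomial in $n$, this is below $mn^\omega$ for every $\omega>2$. Unlike the bound of [1], our pivot bound depends on $m$. It is $o(n^2)$ whenever $\log m=o(n/\log^2n)$. The constants are large, and we have not tried to reduce them.

Our method is divide and conquer. Every point of a polytope is the midpoint of two points on faces of about half the dimension (Barba et al. [2], Dobbins [4]), but those topological results give no comparable pivot bound. We settle for $O(\log m)$ points and a smaller drop in dimension. Repeated halving accounts for all of the given point except a small remainder. To remove the remainder exactly, we reserve in advance a point on a face of large codimension that has room to move in many directions. Constructing that point is the main step.

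Reserving a structure to take up a remainder is the idea of the absorbing method in combinatorics [11]. Approximate convex decompositions are made exact, by other means and for packing problems, in [8]. Our construction walks on faces, as Lovett and Meka [10] do. From Levy, Ramadas, and Rothvoss [9] we take the use of a sum of constraint weights as a potential, with moves orthogonal to its gradient.

Section 1 collects the pivoting routines. Sections 2 and 3 construct the reserved point. Section 4 treats pointed cones, and Section 5 passes to general polyhedra. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_V$ for the orthogonal projection onto $V$, and $\mathbf 1$ for the vector of ones. We assume $m\ge2$ in Sections 1–4 and put

$$\lambda=\lceil\log_2m\rceil,\qquad \mu=\lceil\log_2(\lambda+1)\rceil .$$

## 1. PRELIMINARIES

A *pivot* on a nonzero entry of a matrix clears the rest of its row by subtracting multiples of its column from the other columns. A *tableau* for a subspace $U$ is a matrix whose columns form a basis of $U$. To intersect $U$ with a hyperplane not containing it, append the row of values of the defining linear form, pivot in that row, and delete the pivot column. This is the simplex pivot of [1], in which a free variable enters the basis and a slack variable leaves. As in [1], the pivots need not follow edges of $P$.

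Let $W$ be a subspace of $\mathbb R^m$ and let $C=\{y\in W:y\ge0\}$. For $y\in C$ define

$$W(y)=\{u\in W: u_j=0\text{ whenever }y_j=0\},\qquad d(y)=\dim W(y).$$

Thus $d(y)$ is the dimension of the smallest face of $C$ containing $y$. If $y'\in C\cap W(y)$, a tableau for $W(y')$ is obtained from one for $W(y)$ by $d(y)-d(y')$ pivots in rows where $y'$ vanishes. We always obtain these tableaux in this way.

A *splitting* of $y$ is a list of nonzero *pieces* $y^i\in C$ with sum $y$. Necessarily $W(y^i)\subseteq W(y)$. The splitting is *independent* if the sum of the spaces $W(y^i)$ is direct, and then

$$\sum_i d(y^i)\le d(y). \tag{2}$$

Independence is preserved if a piece is replaced by an independent splitting of that piece. Whenever we split $y$, a tableau for $W(y)$ is assumed given, and zero pieces are discarded.

The three lemmas of this section use standard arguments. The first is the algorithm VERTEX of [1], without an objective function.

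**LEMMA 1 (VERTEX):** Given $u\ge0$ and a tableau for a $k$-dimensional subspace $U$, one can find in $k$ pivots a vector $u'\ge0$ in $u+U$ such that no nonzero vector of $U$ vanishes on all zero coordinates of $u'$.

PROOF: Take a column $z$ of the current tableau, with its sign chosen so that it has a negative entry. Replace $u$ by $u+tz$, with $t\ge0$ as large as nonnegativity permits. Some coordinate $j$ with $z_j<0$ is now zero. Pivot on $z_j$, so that all remaining columns vanish in coordinate $j$. The selected coordinates of $u$ stay zero, and after $k$ steps the subspace of $U$ on which they vanish is $\{0\}$. ■

The second is the classical decomposition method [1,6].

**LEMMA 2:** If $d(y)=d\ge1$, an independent splitting of $y$ into pieces with $d(y^i)=1$ can be found in at most $(d-1)(d+4)/2$ pivots and $O(md^3)$ operations.

PROOF: Suppose $d\ge2$. One pivot gives a tableau for $W(y)\cap\mathbf 1^\perp$. Applied to this space and $y$, VERTEX returns $r\in C$ with $d(r)=1$ in $d-1$ pivots. Let $y'=y-tr$, with $t$ maximal subject to $y'\ge0$. Some coordinate vanishes on $W(y')$ but not on $r$, so $tr,y'$ is an independent splitting. Compute the tableau for $W(y')$ and continue with $y'$. The number of pivots is at most $\sum_{k=2}^d k+(d-1)$. ■

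The third is the usual argument for the Shapley–Folkman lemma.

**LEMMA 3:** Let $y^1,\dots,y^k$ be a splitting of $y$, and let $d=d(y)$. In $O(kd)$ pivots and $O(kmd^2)$ operations one can find an independent splitting of $y$, each piece of which lies in some $W(y^i)$.

PROOF: Insert the $y^i$ one at a time, keeping an independent splitting of their partial sum. Let $u^1,\dots,u^h$ be the current pieces together with the new one, and let $T_1,\dots,T_h$ be their tableaux. By (2), the matrix $T=(T_1,\dots,T_h)$ has at most $2d$ columns. Stack $T$ on an identity matrix and eliminate the rows of $T$. This gives a tableau $Z$ for $\ker T$ in at most $d$ pivots.

Apply VERTEX to $(u^1,\dots,u^h)$ and the space

$$U=\{(T_1z^1,\dots,T_hz^h):(z^1,\dots,z^h)\in\ker T\}.$$

The resulting pieces $\bar u^i\in C\cap W(u^i)$ have the same sum. If vectors $v^i\in W(\bar u^i)$ sum to zero, their tuple lies in $U$ and vanishes on the zero coordinates of the output. Hence the tuple is zero, which proves independence.

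We do not store the tableau of $U$. From $Z$ and the $T_i$ one computes a column of it in $O(md)$ operations and a row in $O(d^2)$ operations, and the pivot is carried out on $Z$. Each insertion, including the tableau updates for the pieces, therefore takes $O(d)$ pivots and $O(md^2)$ operations. ■

## 2. THE ALGORITHM LEADERS

A ratio test may end in a near tie among many almost parallel constraints, leaving little room on the facet reached. The next algorithm perturbs the direction of motion to control such ties.

Given vectors $g_j$, say that $i$ *beats* $j$ at $z$ with *margin* $\varepsilon\ge0$ if

$$\langle g_i-g_j,z\rangle\ge\varepsilon\|g_i-g_j\|.$$

For fixed $z$ and $\varepsilon$ this relation is reflexive, and it is transitive by the triangle inequality. Moving $z$ a distance $\varepsilon'$ lowers a margin by at most $\varepsilon'$. Put $\eta_k=10^{-8\cdot2^k}$.

- **Input:** vectors $z^0$ and $g_j$, $j\in J$, in a subspace $V\subseteq\mathbb R^D$, where $1\le|J|\le m$, and a number $\delta>0$.
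- **Output:** a point $z^*\in V$ with $\|z^*-z^0\|\le100\delta/99$, a partition $J=E_0\cup\dots\cup E_\rho$ with $2^\rho\le\lambda+1$, and indices $i_0,\dots,i_\rho\in J$ such that

$$|E_k|\le2^{1-2^k}|J|,\qquad i_k\text{ beats every }j\in E_k\text{ at }z^*\text{ with margin }\delta\eta_k/20. \tag{3}$$

- **Complexity:** $O(|J|D)$ operations and no pivots.

### Procedure and Justification

To avoid square roots, let $\nu(u)$ be the least of the numbers $2^t\|u\|_\infty$, $t=0,1,\dots$, that is at least $\|u\|$. It is found in $O(D)$ operations by comparing squares, and $\|u\|\le\nu(u)\le2\|u\|$.

A *round* starts with a nonempty $I\subseteq J$, a point $z\in V$, and $\varepsilon>0$. It moves $z$ by at most $\varepsilon$ within $V$. It selects a *leader* in $I$ and a set $I'\subset I$ of survivors, with $|I'|\le|I|/2$. At the new point the leader beats every member of $I\setminus I'$ with margin $\varepsilon/16$. The leader survives unless $I'$ is empty.

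To perform a round, choose $i\in I$ maximizing $\langle g_i,z\rangle$. For $j\in I$ set

$$u_j=g_j-g_i,\qquad\nu_j=\nu(u_j),\qquad\phi_j=\langle u_j,z\rangle\le0.$$

Choose $l\in I$ maximizing $\phi_l+\varepsilon\nu_l/8$. The maximum is nonnegative. If it is zero, then $i$ already beats all of $I$ with margin $\varepsilon/8$. We take $i$ as leader, keep $z$, and put $I'=\emptyset$.

Otherwise $\nu_l>0$. Put

$$u=u_l/\nu_l,\qquad I^+=\{j\in I:\langle u_j,u\rangle>\nu_j/16\}.$$

Then $\|u\|\le1$ and $\langle u_l,u\rangle\ge\nu_l/4$. In particular $l\in I^+$, while $i\notin I^+$.

If $|I^+|\ge|I|/2$, move to $z-\varepsilon u$, take $i$ as leader, and put $I'=I\setminus I^+$. For $j\in I^+$,

$$\langle g_i-g_j,z-\varepsilon u\rangle=-\phi_j+\varepsilon\langle u_j,u\rangle\ge\varepsilon\nu_j/16.$$

If $|I^+|<|I|/2$, move to $z+\varepsilon u$, take $l$ as leader, and put $I'=I^+$. For $j\in I\setminus I^+$, the choice of $l$ gives

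$$\langle g_l-g_j,z+\varepsilon u\rangle\ge\frac{\varepsilon(\nu_j-\nu_l)}8+\frac{\varepsilon\nu_l}4-\frac{\varepsilon\nu_j}{16}\ge\frac{\varepsilon(\nu_j+\nu_l)}{16}\ge\frac{\varepsilon}{16}\|g_l-g_j\|.$$

So a round has the stated properties, and it takes $O(|I|D)$ operations.

The algorithm starts at $z^0$ with the list $J$ and runs in phases $k=0,1,\dots$ until the list is empty. Phase $k$ has two parts.

1. Perform $2^k$ rounds on the list, each time keeping only the survivors, and stop early if the list empties. Let $E_k$ be the set removed.
2. Take the set of leaders of those rounds, and perform rounds on it until it is empty. This takes at most $k+1$ rounds. Let $i_k$ be the last leader.

Number all rounds consecutively from $0$, and use $\varepsilon_t=100^{-t}\delta$ in round $t$. Let $z^*$ be the final point. The total movement is at most $100\delta/99$, and the movement after round $t$ is at most $\varepsilon_t/99$. Every relation established in round $t$ therefore holds at $z^*$ with margin $\varepsilon_t/16-\varepsilon_t/99\ge\varepsilon_t/20$.

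Phases $0,\dots,k$ contain at most $\sum_{l=0}^k(2^l+l+1)<2^{k+2}$ rounds, so $\varepsilon_t\ge\delta\eta_k$ throughout phase $k$. In the second part of the phase, each leader except the last survives its round. By transitivity, $i_k$ beats all leaders of the first part, and hence all of $E_k$, with margin $\delta\eta_k/20$.

Before phase $k$ the list has been halved $2^k-1$ times. This gives the bound on $|E_k|$, and also $2^\rho\le\lambda+1$. The sets being processed shrink geometrically, and the first parts have at most $|J|$ rounds in all. Hence the total work is $O(|J|D)$.

## 3. THE ALGORITHM FACE

- **Input:** vectors $c_1,\dots,c_m\in\mathbb R^D$, defining slacks $\sigma_j(x)=1-\langle c_j,x\rangle$ and the set $K=\{x:\sigma(x)\ge0\}$.
- **Assumptions:** $\|c_j\|_\infty\le1$ for all $j$, $\|x\|\le m$ for all $x\in K$, and $10^6\lambda\le D\le m$.
- **Output:** a point $x\in K$ at which $k^*=\lfloor D/(10^6\mu)\rfloor$ linearly independent constraints are tight, and a tableau for a subspace $V$ with $\dim V\ge D/2$, such that

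$$|\langle c_j,v\rangle|\le m^{96}\,\sigma_j(x)\,\|v\|\qquad\text{for all }v\in V\text{ and all }j. \tag{4}$$

- **Complexity:** $O(D)$ pivots and $O(mD^2)$ operations.

By (4), the point $x$ can move a distance $m^{-96}$ in any direction of $V$ without leaving its face.

### Procedure

The assumptions imply $m\ge10^6$ and $\lambda\ge\mu\ge5$. Put

$$\tau=3000\lambda/D,\qquad N=m^{130}.$$

To *round* a vector is to round each coordinate down to a multiple of $1/N$.

Call a pair $(x,V)$ *admissible* if $x\in K$ and $c_j\perp V$ whenever $\sigma_j(x)=0$. For such a pair let $g_j=\Pi_Vc_j/\sigma_j(x)$ if $\sigma_j(x)>0$, and let $g_j=0$ otherwise. Then

$$\sigma_j(x+v)=\sigma_j(x)\big(1-\langle g_j,v\rangle\big)\qquad(v\in V). \tag{5}$$

The *weight* $w_j$ is the least nonnegative multiple of $1/N$ with $w_j^{64}\ge\|g_j\|^2$. Thus $0\le w_j-\|g_j\|^{1/32}\le1/N$. The *potential* is $\Psi=\sum_jw_j$.

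Start with $(0,\mathbb R^D)$, and repeat the following iteration until $k^*$ moves have been made.

1. Round $h=\sum_jw_jg_j$ to $\tilde h$. Put $V_1=V\cap\tilde h^\perp$ and $\bar g_j=\Pi_{V_1}g_j$.
2. Choose $l$ maximizing $\|\bar g_l\|$, and denote the maximum by $R$. Put
$$z^0=\bar g_l/R^2,\qquad J=\{j:\langle\bar g_j,z^0\rangle\ge1/2\},\qquad\delta=1/(11\nu(\bar g_l)).$$
3. Apply LEADERS in $V_1$ to $z^0$, $\delta$, and the $\bar g_j$, $j\in J$. Round $z^*$ to $\tilde z$, and put
$$z=\Pi_{V_1}\tilde z,\qquad M=\max_{1\le j\le m}\langle\bar g_j,z\rangle,\qquad\theta_j=\langle\bar g_j,z\rangle/M,\qquad S=\sum_{j=1}^mw_j\theta_j^2.$$
4. If $S>\tau\Psi$, make a *cut*: keep $x$ and replace $V$ by $V_1\cap\tilde z^\perp$.
5. If $S\le\tau\Psi$, make a *move*: replace $x$ by $x+z/M$ and $V$ by $V_1\cap\{c_{i_0},\dots,c_{i_\rho}\}^\perp$.

### Justification

Let $(x,V)$ be admissible and let $v\in V$ be a unit vector. Since $x+tv\notin K$ for $t>2m$, (5) gives

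$$\max_j\langle g_j,v\rangle\ge1/(2m). \tag{6}$$

In particular $\Psi\ge1/m$ whenever $V\ne\{0\}$.

**LEMMA 4:** Suppose an iteration starts with an admissible pair satisfying $\dim V\ge D/2$ and $\Psi\le m^3$. Then the new pair is admissible, and its potential $\Psi'$ satisfies the following.

(a) A cut lowers $\dim V$ by at most 2, and $\Psi'\le(1-\tau/100)\Psi$.

(b) A move lowers $\dim V$ by at most $\mu+2$, raises the rank of the tight constraints, and has $\Psi'\le(1+201\tau)\Psi$.

PROOF: The dimension bounds follow from the procedure, since $\rho\le\mu$. By (6), applied to a unit vector of $V_1$, and by $\Psi\le m^3$, we have

$$\frac1{2m}\le R\le m^{96},\qquad\frac1{22R}\le\delta\le\frac1{11R}.$$

Also $\eta_\rho\ge10^{-8(\lambda+1)}\ge m^{-30}$. Hence $\|z-z^*\|\le\sqrt D/N\le\delta\eta_\rho/100$. It follows that $\|z-z^0\|\le1/(10R)$, and so

$$\|z\|\le\frac{11}{10R},\qquad\frac9{10}\le M\le\frac{11}{10},\qquad\theta_j\le\frac23\ \ (j\notin J),\qquad\theta_j\ge\frac4{11}\ \ (j\in J). \tag{7}$$

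The margins in (3) are at least $\delta\eta_k/25$ at $z$. Therefore

$$1-\theta_j\ge\theta_{i_k}-\theta_j\ge\frac{\delta\eta_k}{25M}\|\bar g_{i_k}-\bar g_j\|\qquad(j\in E_k). \tag{8}$$

Since $\tau\Psi\ge m^{-2}$, the rounding errors below are covered by

$$2m^2/N\le\tau\Psi/2400. \tag{9}$$

Primes will refer to the new pair.

(a) Admissibility is clear. We have $V'=V_1\cap z^\perp$, so (7) gives

$$\|g_j'\|^2=\|\bar g_j\|^2-\frac{M^2\theta_j^2}{\|z\|^2}\le\|\bar g_j\|^2-\tfrac23\theta_j^2R^2\le\big(1-\tfrac23\theta_j^2\big)\|\bar g_j\|^2.$$

The factor in parentheses is nonnegative, because $|\theta_j|\le11/9$. Using $\|\bar g_j\|\le\|g_j\|$ and $(1-t)^{1/64}\le1-t/64$, we get $\|g_j'\|^{1/32}\le(1-\theta_j^2/96)w_j$. Thus

$$\Psi'\le\Psi-S/96+m/N\le(1-\tau/100)\Psi,$$

by (9) and $S>\tau\Psi$.

(b) By (5), $\sigma_j(x')=\sigma_j(x)(1-\theta_j)\ge0$. So $x'\in K$, and tight constraints stay tight. An index $i$ with $\theta_i=1$ becomes tight. Its vector $c_i$ is not orthogonal to $V$, whereas those of the previously tight constraints are. Hence the rank increases.

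For $j\in E_k$ we have $\Pi_{V'}\bar g_{i_k}=0$, and therefore

$$\|\Pi_{V'}g_j\|\le\|\bar g_j-\bar g_{i_k}\|. \tag{10}$$

Every newly tight constraint has $\theta_j=1$, so it belongs to $J$ by (7). For such a constraint, (8) and (10) give $c_j\perp V'$. Thus the new pair is admissible.

If $\theta_j<1$, then $g_j'=\Pi_{V'}g_j/(1-\theta_j)$, and otherwise $g_j'=0$. By (8) and (10),

$$\|g_j'\|\le\frac{25M}{\delta\eta_k}\le\frac{605R}{\eta_k}\qquad(j\in E_k).$$

Now use (3), together with $10^{1/4}/2<0.89$ and $605^{1/32}<1.23$:

$$\sum_{j\in J}\|g_j'\|^{1/32}\le2(605R)^{1/32}|J|\sum_{k\ge0}\left(\frac{10^{1/4}}2\right)^{2^k}\le21R^{1/32}|J|.$$

Each $j\in J$ has $\|g_j\|\ge R/2$ and $\theta_j\ge4/11$, so $w_j\theta_j^2\ge R^{1/32}/9$. Consequently

$$\sum_{j\in J}\|g_j'\|^{1/32}\le200\sum_{j\in J}w_j\theta_j^2. \tag{11}$$

On $t\le2/3$ the second derivative of $(1-t)^{-1/32}$ is less than 2. Taylor's theorem and (7) give

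$$\|g_j'\|^{1/32}\le w_j\big(1+\theta_j/32+\theta_j^2\big)\qquad(j\notin J). \tag{12}$$

Add (11) and (12), and include on the right the nonnegative terms $w_j(1+\theta_j/32)$ for $j\in J$. This yields

$$\Psi'\le\Psi+\frac1{32}\sum_{j=1}^mw_j\theta_j+200S+\frac mN.$$

Finally, $z\perp\tilde h$ and $\|z/M\|=\|x'-x\|\le2m$, so

$$\sum_jw_j\theta_j=\langle h-\tilde h,z/M\rangle\le2m\sqrt D/N.$$

The claim follows from (9) and $S\le\tau\Psi$. ■

**PROPOSITION 1:** FACE has the stated output and complexity.

PROOF: We show by induction that the hypotheses of Lemma 4 hold for every pair produced. Initially $\Psi\le m^2$. Suppose they held at the start of each iteration so far, and that $k\le k^*$ moves and $k'$ cuts have been made. The current subspace is nonzero, since $D/2>\mu+2$. Hence

$$1/m\le\Psi\le m^2\exp(201\tau k-\tau k'/100). \tag{13}$$

As $201\tau k\le0.603\lambda/\mu\le\ln m$, we have $\Psi\le m^3$. Comparing the two ends of (13) gives

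$$k'\le20100k+(300\ln m)/\tau\le20100k+D/10.$$

The total loss of dimension is therefore at most

$$(\mu+2)k+2k'\le(\mu+40202)k^*+D/5<D/2.$$

This completes the induction, and it shows that the algorithm stops within $D$ iterations. At the end the tight constraints have rank at least $k^*$. Admissibility and $\|g_j\|\le\Psi^{32}\le m^{96}$ give (4).

We maintain a tableau for $V$, the matrix $\Pi=\Pi_V$, and the vectors $\Pi c_j$. Intersecting $V$ with $a^\perp$, where $\Pi a\ne0$, takes one pivot in the tableau. It also replaces $\Pi$ by $\Pi-\Pi aa^T\Pi/(a^T\Pi a)$. This is one pivot on the lower right entry of

$$\begin{pmatrix}\Pi&\Pi a\\a^T\Pi&a^T\Pi a\end{pmatrix},$$

and the same pivot updates the $\Pi c_j$ if the rows $(c_j^T\Pi,\ c_j^T\Pi a)$ are appended. Thus there are $O(D)$ pivots.

The weights and the coordinates of $h$ and $z^*$ are at most $m^{100}$ in absolute value. Each weight or rounded coordinate is therefore found by bisection in $O(\lambda)=O(D)$ operations. Only $R^2$, and not $R$, has to be computed. So an iteration takes $O(mD)$ rational operations. ■

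## 4. THE MAIN ALGORITHM

We return to the cone $C$ of Section 1. Put $\gamma=1/(4\cdot10^6)$.

**PROPOSITION 2:** Let $y\in C$ and $d=d(y)>10^6\lambda$. In $O(\lambda d)$ pivots and $O(\lambda md^2)$ operations one can find an independent splitting of $y$ whose pieces satisfy

$$d(y^i)\le(1-\gamma/\mu)d. \tag{14}$$

PROOF: Work in $W(y)$ and delete the coordinates where $y$ vanishes. This cannot increase $m$, $\lambda$, or $\mu$, so it suffices to prove the claim for the new values. Scale the coordinates so that $y=\mathbf 1$. The scaling is undone at the end.

Put $U=W(y)\cap\mathbf 1^\perp$ and $D=\dim U=d-1$. We obtain an orthogonal basis of $U$ in $O(d)$ pivots, by repeatedly setting aside a column of the tableau and intersecting with its orthogonal complement. Scale each basis vector to have maximum norm 1. Let $B$ be the resulting $m\times D$ matrix, with rows $c_j^T$. Then $\|c_j\|_\infty\le1$, and $\|Bv\|\ge\|v\|$ for all $v$.

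*The reserved piece.* If $\sigma(x)=\mathbf 1-Bx$ is nonnegative, then, since its coordinates sum to $m$ and $Bx\perp\mathbf 1$,

$$\|x\|\le\|Bx\|\le\|\sigma(x)\|\le m.$$

So FACE applies. Let $(x,V)$ be its output, and set

$$f=\sigma(x)/m,\qquad r=\mathbf 1-f.$$

Both vectors belong to $C$. The vector $f$ vanishes in $k^*$ coordinates that are linearly independent on $U$, hence on $W(y)$. Therefore

$$d(f)\le d-k^*\le(1-\gamma/\mu)d.$$

*Halving the remainder.* Apply VERTEX to $(r/2,r/2)$ and the space $\{(u,-u):u\in U\}$. It returns $r',r''\in C$ with sum $r$, each having half the coordinate sum of $r$. By Lemma 1, $W(r')\cap W(r'')\cap U=\{0\}$. Since $U$ is a hyperplane in $W(y)$,

$$d(r')+d(r'')\le d+1.$$

Compute both dimensions, set aside a vector for which the dimension is at most $(d+1)/2$, and call the other one $r$. After $99\lambda$ repetitions, $\mathbf 1^Tr\le m^{-98}$.

*Absorbing the remainder.* Apply VERTEX to $r$ and the space $BV$. It returns $r+Bv\in C$, with $v\in V$, such that $W(r+Bv)\cap BV=\{0\}$. Hence

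$$d(r+Bv)\le d-D/2=(d+1)/2.$$

The nonnegative vectors $r$ and $r+Bv$ have the same coordinate sum, so $\|v\|\le\|Bv\|_1\le2m^{-98}$. By (4),

$$|(Bv)_j|\le m^{96}\cdot mf_j\cdot2m^{-98}\le f_j\qquad\text{for all }j.$$

Thus $f-Bv\in C\cap W(f)$.

The vectors set aside, together with $r+Bv$ and $f-Bv$, sum exactly to $y$. They number $99\lambda+2$, all satisfy (14), and each was obtained in $O(d)$ pivots and $O(md^2)$ operations. Lemma 3 makes the splitting independent within the stated bounds, and it preserves (14). ■

The main algorithm starts with a single nonzero piece $\bar y\in C$. At each level it applies Proposition 2 to every piece $y$ with $d(y)>10^6\lambda$. When no such piece remains, it applies Lemma 2 to every piece.

**PROPOSITION 3:** Let $d_0=d(\bar y)$. The main algorithm writes $\bar y$ as a sum of at most $d_0$ vectors on extreme rays of $C$. It uses $O(\lambda\mu d_0\log d_0)$ pivots and $O(\lambda\mu md_0^2)$ operations.

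PROOF: The pieces always form an independent splitting of $\bar y$, so their dimensions sum to at most $d_0$. A piece split at level $t=0,1,\dots$ has dimension at most $(1-\gamma/\mu)^td_0$. There are thus $O(\mu\log d_0)$ levels, each using $O(\lambda d_0)$ pivots.

The squared dimensions of the pieces split at level $t$ sum to at most $(1-\gamma/\mu)^td_0^2$. Summing over $t$ gives $O(\lambda\mu md_0^2)$ operations.

Lemma 2 is applied only to pieces of dimension $O(\lambda)$. It adds $O(\lambda d_0)$ pivots and $O(\lambda md_0^2)$ operations in all. ■

## 5. THE GENERAL CASE

We now prove the theorem. Compute an orthogonal basis of $L$ and a tableau for $L^\perp$. This takes at most $n+\dim L$ pivots and gives $\bar x=v+x^+$, with $v\in L$ and $x^+\in P^+$. Define

$$W=\{(tb-Ax,\ t):x\in L^\perp,\ t\in\mathbb R\}\subseteq\mathbb R^{m+1},\qquad\bar y=(b-Ax^+,\ 1).$$

The map $(x,t)\mapsto(tb-Ax,t)$ is injective on $L^\perp\times\mathbb R$, so $\dim W=n+1-\dim L$. With each vector of $W$ we carry the corresponding $x$ in $n$ extra coordinates, which take no part in ratio tests or inner products.

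Compute the tableau for $W(\bar y)$, and apply Proposition 3 with $m+1$ in place of $m$. It gives

$$(x^+,1)=\sum_i(u^i,t_i),\qquad t_i\ge0, \tag{15}$$

with at most $n+1-\dim L$ terms, each corresponding to a vector $y^i\in C$ with $d(y^i)=1$.

Suppose $t_i>0$. Then $u^i/t_i\in P^+$. If $u\in L^\perp$ is annihilated by all rows of $A$ tight at this point, then $(u,0)$ corresponds to a vector of $W(y^i)$. It is therefore a multiple of $(u^i,t_i)$, which forces $u=0$. So $u^i/t_i$ is a vertex of $P^+$.

If $t_i=0$, then $d(y^i)=1$ says precisely that $u^i$ spans an extreme ray of $\{u\in L^\perp:Au\le0\}$. Since $\sum t_i=1$, equation (15) yields (1), with the stated numbers of terms, pivots, and operations.

### The Size of the Numbers

Suppose the input is rational. We use two standard facts.

(i) Entries produced by a sequence of pivots are quotients of subdeterminants of the initial matrix with its appended rows. They have size polynomial in that of the data, as do unique solutions of linear systems, orthogonal projections, and Gram–Schmidt vectors [5; 7, Section 1.4].

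(ii) A composition of polynomially many affine maps, each of polynomial size, has polynomial size.

Consider the state between applications of Proposition 2, or between steps of Lemma 2. The tableaux of the pieces come from the initial tableau for $W$ by pivots in coordinate rows. By independence, the pieces are the unique solution of $\sum y^i=\bar y$, $y^i\in W$, with their prescribed zero coordinates. By (i), all these data have size bounded by one fixed polynomial in the input size, whatever the level. It therefore suffices to bound the sizes within one such application or step.

The matrix $B$ has polynomial size by (i). Every subspace in FACE is the orthogonal complement of some of the $c_j$ and some rounded vectors, whose entries have $O(\log m)$ bits. Its tableau and projection, and the direction $z=\Pi_{V_1}\tilde z$, thus have polynomial size. A move that makes constraint $i$ tight is the affine map

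$$x\longmapsto x+\frac{\sigma_i(x)}{\langle c_i,z\rangle}\,z,$$

so (ii) bounds the size of every iterate $x$. The remaining quantities of an iteration are computed afresh from $(x,V)$ and have polynomial size. In particular, each point formed by LEADERS is $z^0$ plus $O(\lambda)$ terms $\pm100^{-t}\delta(\bar g_l-\bar g_i)/\nu(\bar g_l-\bar g_i)$.

In every call to VERTEX the directions are tableau columns, which have polynomial size by (i). Once the blocking coordinate $j$ is chosen, the update $u\mapsto u-(u_j/z_j)z$ is linear in the current pieces, as is halving. So (ii) applies to the whole sequence of updates. The theorem is proved. ■

### Remarks

1. Using Lemma 2 in place of Proposition 3 gives at most $n(n+7)/2$ pivots in all, for every $m$. This is only a tighter count for the classical method, but it is below $n(2n+1)$ for $n\ge2$ and can be used when $m$ is very large.

2. The barycenter of an $n$-simplex needs all $n+1$ vertices. A method that exhibits at most one new vertex per pivot therefore needs at least $n$ pivots. For polynomial $m$, our bound exceeds this by a factor $O(\log^2n\log\log n)$. We do not know whether the dependence on $m$ can be removed while keeping $O((m+n)n)$ work per pivot.

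## REFERENCES

- [1] Akgül, M., "An Algorithmic Proof of the Polyhedral Decomposition Theorem," *Naval Research Logistics*, **35**, 463–472 (1988).
- [2] Barba, L., Cheong, O., Dobbins, M. G., et al., "Weight Balancing on Boundaries," *Journal of Computational Geometry*, **13**, 1–12 (2022).
- [3] Dadush, D., Koh, Z. K., Natura, B., Olver, N., and Végh, L. A., "Solving Classes of Linear Programs with Strongly Polynomial Straight Line Complexity in Strongly Polynomial Time," arXiv:2610.26073 (2026).
- [4] Dobbins, M. G., "A Point in a $nd$-Polytope Is the Barycenter of $n$ Points in Its $d$-Faces," *Inventiones Mathematicae*, **199**, 287–292 (2015).
- [5] Edmonds, J., "Systems of Distinct Representatives and Linear Algebra," *Journal of Research of the National Bureau of Standards*, **71B**, 241–245 (1967).
- [6] Grötschel, M., Lovász, L., and Schrijver, A., "The Ellipsoid Method and Its Consequences in Combinatorial Optimization," *Combinatorica*, **1**, 169–197 (1981).
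- [7] Grötschel, M., Lovász, L., and Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
- [8] Kraft, D., Fadaei, S., and Bichler, M., "Fast Convex Decomposition for Truthful Social Welfare Approximation," arXiv:1408.2690 (2014).
- [9] Levy, A., Ramadas, H., and Rothvoss, T., "Deterministic Discrepancy Minimization via the Multiplicative Weight Update Method," arXiv:1611.08752 (2016).
- [10] Lovett, S. and Meka, R., "Constructive Discrepancy Minimization by Walking on the Edges," arXiv:1203.5747 (2012).
- [11] Rödl, V., Ruciński, A., and Szemerédi, E., "A Dirac-Type Theorem for 3-Uniform Hypergraphs," *Combinatorics, Probability and Computing*, **15**, 229–251 (2006).
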